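\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite,url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\lmin}{l^{\min}}
\newcommand{\lmax}{l^{\max}}
\newcommand{\Ltot}{L_{\mathrm{tot}}}

\begin{document}
\pagestyle{plain}
\title{Interleaved Weighted Round-Robin:\\
A Short Proof of the Strict Service Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Interleaved Weighted Round-Robin (IWRR) shares a server among several
flows, one packet at a time. Tabatabaee, Le Boudec and Boyer found a
strict service curve for each flow, given bounds on packet sizes and a
super-additive strict service curve for the aggregate, and showed that
their curve is itself super-additive. Their proof uses ten lemmas,
computes a pseudo-inverse, and derives super-additivity from a separate
tightness theorem. We prove the whole theorem, in the same model, from
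two short lemmas. The main step is to write the curve as a maximum of
minima of two terms. The service guarantee then reduces to an
alternative between these two terms, and super-additivity follows by
adding them. When the aggregate curve is Lipschitz-continuous, the same
formula also shortens the proof that no larger strict service curve
exists.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A weighted round-robin scheduler lets flow $i$ send up to $w_i$ packets
per round. In the interleaved version, IWRR, these packets alternate
with those of the other flows. To bound the delay of a flow with network
calculus, one looks for a strict service curve, that is, a lower bound
on the service that the flow receives while it has data waiting.

Tabatabaee, Le Boudec and Boyer found such a curve for IWRR
\cite[Theorem~1]{TLB20}. Their proof has four stages. Three lemmas count
the emission opportunities of competing flows. Three more turn this
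count into an implicit inequality for the service of flow $i$. Four more
serve to solve the inequality by a lower pseudo-inverse. Finally, the
curve is shown to be super-additive by combining a result on
super-additive closures with a tightness theorem, which requires
building and checking a worst-case trajectory.

We give a shorter proof. Let $J_m$ be the amount of data that the other
flows can send in $m$ consecutive gaps between opportunities of flow
$i$, and let $l$ be the minimum packet size of flow $i$. Suppose that
the server outputs at least $x$ bits while flow $i$ is backlogged. For
\emph{every} $m$, either flow $i$ sends $m$ whole packets, or the other
flows are confined to $m$ gaps. Thus flow $i$ receives at least
\begin{equation}\label{eq:intro}
  \max_{m\ge0}\ \min(ml,\ x-J_m)
\end{equation}
bits. We check from the definition of the min-plus convolution that this
is exactly the curve of \cite{TLB20}. The bound is explicit, so nothing
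has to be inverted. It is also super-additive in $x$, simply because
$J_m$ is sub-additive in $m$. The proof needs no trajectory, no closure
and no external result.

Sections~\ref{sec:backg} and~\ref{sec:model} fix the notation and the
model, and Section~\ref{sec:soa} says what we take from earlier work.
The theorem is stated in Section~\ref{sec:result} and proved in full in
Section~\ref{sec:proof}. Section~\ref{sec:tight} concerns tightness,
whose proof is in the Appendix, and Section~\ref{sec:example} gives an
example.

\section{Background}
\label{sec:backg}
The following notions are standard \cite{LBT01,BBL18}. Write
$\mathscr F$ for the set of wide-sense increasing functions from
$\mathbb R^+$ to $\mathbb R^+\cup\{+\infty\}$, and let
$\mathbb N=\{0,1,\dots\}$ and $[x]^+=\max(x,0)$. The unit rate function,
the stair function and the min-plus convolution are
\begin{gather*}
 \lambda_1(x)=x,\qquad \nu_{a,b}(x)=a\lceil x/b\rceil,\\
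 (f\otimes g)(x)=\inf_{0\le y\le x}\{f(x-y)+g(y)\}.
\end{gather*}
A function $f$ is super-additive if $f(x+x')\ge f(x)+f(x')$ for all
$x,x'$, and sub-additive if the reverse inequality holds.

A flow has a cumulative input $R$ and a cumulative output $R^*\le R$;
the number of its bits that leave during $(s,t]$ is $R^*(t)-R^*(s)$. The
interval $(s,t]$ is a \emph{backlogged period} if $R>R^*$ throughout it.
A function $\beta\in\mathscr F$ is a \emph{strict service curve} for the
flow if at least $\beta(t-s)$ of its bits leave in every backlogged
period $(s,t]$.

\section{System Model}
\label{sec:model}
The model is that of \cite[Sec.~III]{TLB20}. There are $n$ flows, each
with its own queue, numbered so that their positive integer weights
satisfy $w_1\le\dots\le w_n$. The packets of flow $j$ have sizes in
$[\lmin_j,\lmax_j]$, where $0<\lmin_j\le\lmax_j<\infty$.

The scheduler repeats a \emph{round} made of cycles $C=1,\dots,w_n$. In
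cycle $C$, the flows $j$ with $w_j\ge C$ get one \emph{emission
opportunity} each, in increasing order of $j$. At an opportunity of flow
$j$, the scheduler sends the whole head packet of queue $j$ and then
moves on; if the queue is empty, it moves on at once. Hence a flow sends
one packet at each opportunity that falls in one of its backlogged
periods. We call the infinite sequence of opportunities the
\emph{schedule}. Its timing depends on the traffic, but its order does
not.

The transmission rate may vary. We only assume that the aggregate of the
$n$ flows has a finite, super-additive strict service curve $\beta$. In
\cite{TLB20}, $\beta$ is also assumed to be Lipschitz-continuous; we use
this only for tightness.

\section{State of the Art}
\label{sec:soa}
IWRR goes back to Katevenis, Sidiropoulos and Courcoubetis \cite{KSC91}.
For weighted round-robin without interleaving, Bouillard, Boyer and Le
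Corronc \cite[Sec.~8.2.4]{BBL18} obtain a strict service curve by
comparing the numbers of services that two flows get in a backlogged
period.

The closest work is \cite{TLB20}, whose journal version is \cite{TLB21};
statement numbers and comparisons refer to the arXiv text. Both theorems
below are due to its authors. So is the counting idea in our
Lemma~\ref{lem:gaps}: the numbers of opportunities of a competing flow
in successive gaps are periodic and decrease over a period
\cite[Lemmas~1--3]{TLB20}. We read this off a two-letter word, which
replaces their cases on cycle numbers and their induction. The
trajectory in our Appendix is also theirs. Our contribution is to base
the proof on \eqref{eq:intro}.

We know of no other proof of the theorem. Tabatabaee and Le Boudec carry
the pseudo-inverse method over to Deficit Round-Robin \cite{TL21}.
Constantin, Nikolaus and Schmitt \cite{CNS22} quote the theorem and use
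its lemmas to study constrained cross-traffic; see the erratum included
there, and Bouillard \cite{Bou}. That setting needs additional
assumptions on the competing flows.

Two older ideas are related to \eqref{eq:intro}. Worst-case supply
curves made of unit-slope ramps and plateaus are familiar from periodic
resource partitions \cite{MFC01}. The passage from a sub-additive $J$ to
a super-additive curve is an elementary instance of the exchange of
these two properties under inversion; see \cite{Lie17} for this duality.
We do not rely on results from either source.

\section{Strict Service Curve for IWRR}
\label{sec:result}
\begin{theorem}[Strict Service Curve of IWRR {\cite[Theorem~1]{TLB20}}]
\label{thm:main}
In the model of Section~\ref{sec:model}, every flow $i$ has the strict
service curve $\beta_i(t)=\gamma_i(\beta(t))$, where
\begin{align}
 \gamma_i&=\lambda_1\otimes U_i,\label{eq:gamma}\\
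 U_i(x)&=\sum_{k=0}^{w_i-1}
   \nu_{\lmin_i,\Ltot}\big([x-\psi_i(k\lmin_i)]^+\big),\label{eq:U}\\
 \Ltot&=w_i\lmin_i+\sum_{j\ne i}w_j\lmax_j,\label{eq:L}\\
 \psi_i(x)&=x+\sum_{j\ne i}
   \phi_{i,j}\big(\lfloor x/\lmin_i\rfloor\big)\lmax_j,\label{eq:psi}\\
 \phi_{i,j}(p)&=\lfloor p/w_i\rfloor w_j+[w_j-w_i]^+\nonumber\\
   &\qquad+\min\big((p\bmod w_i)+1,\ w_j\big).\label{eq:phi}
\end{align}
Moreover, the function $\beta_i$ is super-additive.
\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}
Lemma~\ref{lem:gaps} bounds what the other flows send between
opportunities of flow $i$. Lemma~\ref{lem:maxmin} identifies $\gamma_i$
with \eqref{eq:intro}. Both claims of the theorem are then read from
that formula.

\subsection{Key Variables}
Fix a flow $i$ and write $l=\lmin_i$. The opportunities of flow $i$ cut
the rest of the schedule into \emph{gaps}, possibly empty. Gap $1$
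precedes the first opportunity of flow $i$, and gap $k+1$ lies between
its $k$th and $(k+1)$th opportunities. Define
\begin{equation}\label{eq:J}
 J_0=0,\qquad J_m=\sum_{j\ne i}\phi_{i,j}(m-1)\,\lmax_j\quad(m\ge1).
\end{equation}

\subsection{Service to Other Flows}
\begin{lemma}\label{lem:gaps}
At most $J_m$ bits are sent in any $m$ consecutive gaps. The sequence
$(J_m)$ is wide-sense increasing and sub-additive.
\end{lemma}
\begin{proof}
Fix $j\ne i$. Write the schedule as a word whose letters are flows, with
powers denoting repetition, and erase all letters but $i$ and $j$. A
round becomes $(ji)^{w_j}i^{w_i-w_j}$ if $j<i$, and
$(ij)^{w_i}j^{w_j-w_i}$ if $j>i$. In both cases, moving the letters that
follow the last $i$ to the front gives
\[
 W=j^{[w_j-w_i]^+}\,(ji)^{\min(w_i,w_j)}\,i^{[w_i-w_j]^+}.
\]
So the schedule becomes $WWW\cdots$, except that the letters $j$ of
gap~$1$ may be missing.

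Let $g_k$ be the number of letters $j$ in gap $k$ of $WWW\cdots$. Write
$m-1=qw_i+r$ with $0\le r<w_i$. The $m$th letter $i$ is preceded by
$qw_j$ letters $j$ in earlier copies of $W$, and by
$[w_j-w_i]^++\min(r+1,w_j)$ in its own copy. Hence
\begin{equation}\label{eq:prefix}
 g_1+\dots+g_m=\phi_{i,j}(m-1)\qquad(m\ge1).
\end{equation}
The form of $W$ also shows that $(g_k)$ has period $w_i$ and that
$g_1\ge\dots\ge g_{w_i}\ge0$. Any $m$ consecutive terms consist of $q$
full periods and of $r+1$ terms at distinct positions of a period, and
the first $r+1$ positions have the largest sum. Thus
\begin{equation}\label{eq:window}
 g_{k+1}+\dots+g_{k+m}\le g_1+\dots+g_m\qquad(k\ge0).
\end{equation}
Multiply \eqref{eq:window} by $\lmax_j$ and sum over $j\ne i$. By
\eqref{eq:prefix}, the result is $J_{k+m}-J_k\le J_m$. Its left-hand
side is non-negative and bounds the data sent in gaps $k+1,\dots,k+m$.
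This gives all three claims.
\end{proof}

\subsection{A Max--Min Formula for $\gamma_i$}
\begin{lemma}\label{lem:maxmin}
For every $x\ge0$,
\begin{equation}\label{eq:maxmin}
 \gamma_i(x)=\max_{m\in\mathbb N}\ \min(ml,\ x-J_m).
\end{equation}
\end{lemma}
\begin{proof}
For $k\in\mathbb N$, let $a_k=\psi_i(kl)=kl+J_{k+1}$. This sequence is
non-negative and strictly increasing, and $a_{k+w_i}=a_k+\Ltot$ by
\eqref{eq:L}--\eqref{eq:phi}. Therefore term $k$ of $U_i(y)$ counts $l$
for each of $a_k,a_{k+w_i},a_{k+2w_i},\dots$ that is less than $y$.
Summing, we get $U_i(y)=\kappa(y)\,l$, where
\[
 \kappa(y)=\#\{k\in\mathbb N: a_k<y\}=\min\{k\in\mathbb N: y\le a_k\}.
\]
So $\gamma_i(x)$ is the infimum of $h(y)=\kappa(y)\,l+x-y$ over
$0\le y\le x$.

Take any $m\in\mathbb N$ and $y\in[0,x]$, and let $k=\kappa(y)$. If
$k\ge m$, then $h(y)\ge ml$. If $k<m$, then $y\le a_k$ gives
$h(y)\ge x-J_{k+1}\ge x-J_m$. Hence $\gamma_i(x)\ge\min(ml,x-J_m)$.

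Equality holds for $m=\kappa(x)$, because $h$ then takes both values on
$[0,x]$. Indeed, $h(x)=ml$, and $x-J_m$ equals $h(a_{m-1})$ if $m\ge1$
and $h(0)$ if $m=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
By \eqref{eq:maxmin}, $\gamma_i$ is non-negative and wide-sense
increasing, so $\beta_i\in\mathscr F$.

\textbf{Service guarantee.}
Let $(s,t]$ be a backlogged period of flow $i$, in which $D$ bits of
this flow leave. The aggregate is backlogged too, so at least
$x=\beta(t-s)$ bits leave in total. By \eqref{eq:maxmin}, it suffices to
show that $D\ge\min(ml,x-J_m)$ for each $m\ge1$, the case $m=0$ being
trivial. Call a gap \emph{active} if some of the data sent in it leaves
during $(s,t]$.

Suppose that two active gaps have indices at least $m$ apart. At least
$m$ opportunities of flow $i$ lie between them. These fall in $(s,t]$,
so each sends a packet, and this packet leaves entirely within $(s,t]$,
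as it precedes the later gap. Hence $D\ge ml$.

Otherwise, the active gaps lie among $m$ consecutive gaps. By
Lemma~\ref{lem:gaps}, the other flows output at most $J_m$ bits during
$(s,t]$. Hence $D\ge x-J_m$.

\textbf{Super-additivity.}
Let $m$ and $m'$ attain the maximum in \eqref{eq:maxmin} at two
arbitrary points $x,x'\ge0$. As $J_{m+m'}\le J_m+J_{m'}$,
\begin{align*}
 \gamma_i(x)+\gamma_i(x')
  &\le\min\big((m+m')l,\ x+x'-J_{m+m'}\big)\\
  &\le\gamma_i(x+x').
\end{align*}
Since $\gamma_i$ is wide-sense increasing and $\beta$ is super-additive,
\[
 \beta_i(t+t')\ge\gamma_i\big(\beta(t)+\beta(t')\big)
 \ge\beta_i(t)+\beta_i(t').\qedhere
\]
\end{proof}

\section{Tightness}
\label{sec:tight}
The proof of Theorem~\ref{thm:main} is complete and has not used
tightness. For completeness, we show that \eqref{eq:maxmin} removes the
pseudo-inverse from that result as well.

\begin{theorem}[Tightness {\cite[Theorem~4]{TLB20}}]\label{thm:tight}
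Fix the number of flows, the weights, the packet size bounds and $\beta$
as in Section~\ref{sec:model}, and suppose that $\beta$ is
Lipschitz-continuous. If $b\in\mathscr F$ is a strict service curve for
flow $i$ in every system with these parameters, then $b\le\beta_i$.
\end{theorem}
See the Appendix for the proof.

\section{Numerical Example}
\label{sec:example}
Take the weights $2,3,5$ of \cite[Fig.~2]{TLB20}, packets of size $1$,
and $i=2$. A round reads $123\;123\;23\;3\;3$. From the last opportunity
of flow $2$ in a round, the gaps are $3331$, $31$ and $3$, repeated
forever. Thus $(J_m)=(0,4,6,7,11,\dots)$ and
\begin{multline*}
 \gamma_2(x)=\max\{0,\ \min(1,x-4),\ \min(2,x-6),\\
 \min(3,x-7),\ \min(4,x-11),\ \dots\}.
\end{multline*}
For instance, suppose that $7.5$ units leave while flow $2$ is
backlogged. Either flow $2$ sends two whole packets, or the others send
at most $J_2=6$ units. In both cases it receives at least
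$1.5=\gamma_2(7.5)$ units.

\section{Conclusion}
The IWRR strict service curve of \cite{TLB20} has the max--min form
\eqref{eq:maxmin}. In this form, its validity and its super-additivity
both follow from one inequality on the gaps of the schedule, namely
\eqref{eq:window}. We have not revisited the other results of
\cite{TLB20}, on rate-latency approximations, on round-robin without
interleaving and on the tightness of delay bounds.

\appendix[Proof of Theorem~\ref{thm:tight}]
Fix $\tau>0$, and let $K>0$ be a Lipschitz constant of $\beta$. Note
that $\beta(0)=0$, since $\beta$ is finite, non-negative and
super-additive.

\textbf{Step 1: The trajectory} (from \cite{TLB20}).
At time $0$, each flow $j\ne i$ receives a burst of packets of size
$\lmax_j$. The server works at rate $K$ until the time $s$ of the
$w_i$th opportunity of flow $i$. Queue $i$ is empty up to and including
this opportunity, and immediately afterwards it receives a burst of
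packets of size $l$. All bursts are large enough not to be exhausted by
time $s+\tau$. For as long as data remains, the aggregate output is
\[
 F(t)=K\min(t,s)+\beta([t-s]^+).
\]

\textbf{Step 2: The aggregate is served as required.}
For $0\le u\le v$, put $u'=[u-s]^+$, $v'=[v-s]^+$ and
$d=(v-u)-(v'-u')\ge0$. By super-additivity and then the Lipschitz bound,
\begin{align*}
 F(v)-F(u)&=Kd+\beta(v')-\beta(u')\\
 &\ge Kd+\beta(v'-u')\ge\beta(v-u).
\end{align*}

\textbf{Step 3: The service of flow $i$.}
The interval $(s,s+\tau]$ is a backlogged period of flow $i$. In it,
$x=\beta(\tau)$ bits leave; let $D$ of them belong to flow $i$. The
output after $s$ consists of gap $w_i+1$, a packet of flow $i$, gap
$w_i+2$, another packet of flow $i$, and so on. Let $m$ be the number of
packets of flow $i$ that have left, wholly or in part, by time $s+\tau$.
Then $D\le ml$. The $m$ gaps $w_i+1,\dots,w_i+m$ have left in full, and
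they carry exactly $J_m$ bits, by \eqref{eq:prefix} and the periodicity
of $(g_k)$. Hence $D\le x-J_m$, and Lemma~\ref{lem:maxmin} gives
\[
 b(\tau)\le D\le\min(ml,\ x-J_m)\le\gamma_i(x)=\beta_i(\tau).
\]
Finally, $b(0)\le b(\tau)\le\beta(\tau)\le K\tau$ for all $\tau>0$, so
$b(0)=0\le\beta_i(0)$.\qed

\end{document}
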